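# How many basis functions can envelope-based partial least squares use?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional envelope-based partial least squares (FEPLS) projects a functional predictor onto $m$ basis functions and then maximizes the envelope likelihood. Wu, Antonelli and Su established its root-$n$ consistency for fixed $m$. We determine how large $m$ can be in Gaussian models with finitely many response coordinates and an envelope of known finite dimension, which the basis approximates to within $o(n^{-1/2})$. The answer depends on a signal index $\kappa>1$, equal to $1/(1-R^2)$ for a one-dimensional envelope. If $m/n\to\gamma<1$ and $\kappa>4/(1+\sqrt{1-\gamma})^2$, the error is $O_p(n^{-1/2})$ for every covariance operator and every such basis. If the inequality is reversed, every model has bases on which the error of the global maximizer grows faster than $n^{1/2}$ and prediction is inconsistent. We also find the exact threshold for the Karhunen–Loève basis under power-law eigenvalue decay. For that basis and a one-dimensional envelope, FEPLS is consistent at every ratio $\gamma\in(0,1)$ if and only if $R^2\ge 3/4$.

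## 1. Introduction

Regression on a functional predictor usually starts by replacing each curve with finitely many basis coefficients. Too few coefficients lose information, while too many make least squares unstable. Partial least squares (PLS) is attractive here because it reduces the coefficients further to a few components. Cook, Helland and Su [3] identified the target of PLS as the predictor envelope, and showed how to estimate it by maximum likelihood.

Wu, Antonelli and Su [12] combine these two steps in the FEPLS estimator. Their Theorem 1 gives root-$n$ consistency for a fixed basis, and their Theorem 2 gives consistency along some unspecified sequence of Karhunen–Loève truncations. They suggest a generous basis, so that the projection retains the relevant part of the predictor. This raises the question of how generous the basis can be. The likelihood is defined for nearly as many basis functions as observations, and only a few directions are fitted however large the basis is.

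Earlier work with growing dimension concerns other estimators. Moment-based PLS is studied in [2] for vectors and in [1, 5] for functions. Zhu and Su [13] treat a penalized envelope estimator under sparsity. Kwon and Zou [9] derive prediction risks for response envelopes when the number of predictors is proportional to $n$. Ghiglietti et al. [7] show that the population least squares coefficient need not converge along growing subspaces; that approximation effect is absent from our examples, whose bases contain the envelope. We know of no published result that locates the point at which the predictor envelope likelihood stops identifying the envelope.

In this paper we locate that point for Gaussian models with a finite-dimensional envelope and finitely many response coordinates. The likelihood can exchange a true component for a direction of very small variance that fits noise. We compute the cost and the gain of this exchange. The gain is asymptotically at most a factor of four in the determinant criterion, whatever the covariance and even when $m/n\to1$, provided $(n-m)/\log n\to\infty$. A strong signal therefore survives an almost saturated basis. For a weaker signal, the error can jump from order $n^{-1/2}$ to more than $n^{1/2}$ at a critical value of $m/n$.

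## 2. Review of the predictor envelope and FEPLS

Let $X$ take values in a separable Hilbert space $\mathcal H$, which may be a product of function spaces, and let $\Sigma$ be its covariance operator. We observe $n$ independent copies of $(X,Y)$, where
$$Y=\alpha+BX+\epsilon\in\mathbb R^r .$$
A functional response is covered by taking its coordinates in a fixed finite basis whose span contains $\operatorname{ran}(B)$, as in Theorem 1 of [12]. The predictor envelope $\mathcal E$ is the smallest reducing subspace of $\Sigma$ that contains $\operatorname{ran}(B^*)$.

The first step of FEPLS computes the coordinates of $X$ in an orthonormal basis of an $m$-dimensional subspace $\mathcal H_n$. We take these coordinates to be exact. Let $S$ be their sample covariance matrix and let $M=S-S_{XY}S_Y^{-1}S_{YX}$. For an $m\times k$ matrix $G$ of full column rank, put
$$J(G)=J(G;M,S)=\frac{|G^TMG|\,|G^TS^{-1}G|}{|G^TG|^2}.\tag{1}$$
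This depends only on the span of $G$. Let $J_k$ be its minimum, with $J_0=1$.

The second step maximizes the envelope likelihood, which amounts to finding a global minimizer $\hat G$ of (1) [3]. It returns
$$\hat B_k=S_{YX}\hat G(\hat G^TS\hat G)^{-1}\hat G^T,$$
viewed as an operator that vanishes on $\mathcal H_n^\perp$. Our statements hold for any choice of global minimizer.

## 3. Notations and definitions

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The projections onto $\mathcal H_n$ and $\mathcal E$ are $P_n$ and $P_{\mathcal E}$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$. Arguments of complex numbers lie in $(-\pi,\pi]$.

**Assumption 1** (Model). The space $\mathcal H$ is infinite-dimensional, $X$ is Gaussian and $\Sigma$ is injective. The error $\epsilon\sim N(0,\Sigma_\epsilon)$ is independent of $X$, and $\Sigma_\epsilon$ is nonsingular. The envelope has dimension $1\le u<\infty$. The model does not depend on $n$.

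**Assumption 2** (Basis). The spaces $\mathcal H_n$ are nonrandom, $m>u$, and
$$m/n\to\gamma\in[0,1],\qquad (n-m)/\log n\to\infty,\qquad \|(I-P_n)P_{\mathcal E}\|=o(n^{-1/2}).$$

The last condition holds if $\mathcal E\subseteq\mathcal H_n$. When $\gamma>0$, it also holds for natural cubic splines with equally spaced knots, provided the functions in $\mathcal E$ are twice continuously differentiable.

Let $\Phi:\mathbb R^u\to\mathcal E$ be an isometry. Write $X_1=\Phi^*X$ for the material coordinates, and put
$$\Delta=\operatorname{Var}(X_1),\qquad \eta=B\Phi,\qquad \Omega=\operatorname{Var}(X_1\mid Y)=(\Delta^{-1}+\eta^T\Sigma_\epsilon^{-1}\eta)^{-1}.$$
Let $X_0$ be the vector of coordinates of $X$ in $\mathcal H_n\cap\mathcal E^\perp$, which has dimension $q=m-u$ for large $n$. It is independent of $(X_1,Y)$. We denote its covariance matrix by $D_n$.

**Definition 1.** The *signal index* is
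$$\kappa=\min_{\|x\|=1}(x^T\Delta x)(x^T\Omega^{-1}x).$$

By minimality of $\mathcal E$, no eigenvector of $\Delta$ lies in $\ker\eta$. Also $(x^T\Delta x)(x^T\Delta^{-1}x)\ge1$, with equality only at eigenvectors. Hence $\kappa>1$. If $u=1$, then $\kappa=1/(1-R^2)$, where $R^2$ is the squared multiple correlation of $X_1$ with $Y$. For a scalar response this is the usual population $R^2$.

The next assumption is needed only for results about a particular sequence of bases.

**Assumption 3** (Limiting spectrum). We have $0<\gamma<1$. For some $\tau_n>0$, the empirical distribution of the eigenvalues of $D_n/\tau_n$ converges weakly to a probability measure $F$ on $(0,\infty)$.

**Definition 2.** The *universal threshold* is
$$\kappa_*(\gamma)=\frac{4}{(1+\sqrt{1-\gamma})^2}.$$
For $0<\gamma<1$, a probability measure $F$ on $(0,\infty)$ and $\operatorname{Im}s>0$, let
$$w(s)=1-\gamma+\gamma\int\frac{F(d\tau)}{1+\tau s}.$$
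Let $\mathcal A$ be the set of $\theta\in(0,\pi/2)$ such that $\arg w(s)\le-\theta$ for some $s$ with $\arg s=\pi-2\theta$. The *threshold for $F$* is
$$\kappa_*(\gamma,F)=\sup_{\theta\in\mathcal A}\sec^2\theta .$$

**Definition 3.** An estimator $\hat B$ is *root-$n$ consistent* if $\|\hat B-B\|=O_p(n^{-1/2})$. It *breaks down* if $n^{-1/2}\|\hat B-B\|\to\infty$ in probability and, for some $c>0$,
$$P\{\|(\hat B-B)\Sigma^{1/2}\|\ge c\}\to1 .$$

The last condition says that the excess prediction risk stays away from zero.

## 4. FEPLS with a large basis

### 4.1. The value of a spurious component

We first record how the two thresholds are related.

**Proposition 1.** *For $0<\gamma<1$, the following hold.*

1. *$1<\kappa_*(\gamma,F)\le\kappa_*(\gamma)$, with equality on the right if $F$ is a point mass.*
2. *$\kappa_*(\gamma,F)$ is strictly increasing in $\gamma$.*
3. *If $\int\tau^{-1}F(d\tau)<\infty$, then $\kappa_*(\gamma,F)\to4$ as $\gamma\uparrow1$.*

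Let $S_*$ and $M_*$ be the sample residual covariance matrices of $X_0$ after regression, with intercept, on $X_1$ and on $(X_1,Y)$ respectively. Define
$$\rho_n=\min_{\|x\|=1}(x^TM_*x)(x^TS_*^{-1}x)\le1.\tag{2}$$
This is the factor by which one immaterial direction can lower the criterion (1).

**Proposition 2.** *Suppose Assumptions 1 and 2 hold.*

1. *For every $\rho<1/\kappa_*(\gamma)$, we have $P(\rho_n\ge\rho)\to1$.*
2. *If Assumption 3 also holds, then $\rho_n\to1/\kappa_*(\gamma,F)$ in probability.*

The value $\kappa_*(1)=4$ is also the constant in the Hardy–Littlewood inequality $(\int f'^2)^2\le4\int f^2\int f''^2$ on the half-line [8], and the product in (2) has the same form. Everitt [6] expressed the best constants in such inequalities as $\sec^2\theta$, where $\theta$ is determined by the sign of $\operatorname{Im}\{z^2s(z)\}$ along rays and $s$ is a Weyl function. Our proof uses a matrix version of his criterion, together with the leave-one-out identity of random matrix theory [10, 11].

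Dropping one true component raises the criterion by the factor $\kappa$. The next proposition shows that this single exchange decides the outcome, for every $u$ and $r$.

**Proposition 3.** *Suppose Assumptions 1 and 2 hold.*

1. *If $P(\rho_n\ge\rho)\to1$ for some $\rho>1/\kappa$, then $\hat B_u$ is root-$n$ consistent.*
2. *If $0<\gamma<1$ and $P(\rho_n\le\rho)\to1$ for some $\rho<1/\kappa$, then $\hat B_u$ breaks down.*

### 4.2. Theoretical properties of FEPLS estimators

The first theorem requires no eigenvalue gap and no rate of eigenvalue decay.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\kappa>\kappa_*(\gamma)$. Then $\hat B_u$ is root-$n$ consistent.*

The threshold cannot be lowered for any model.

**Theorem 2.** *Suppose Assumption 1 holds, $m/n\to\gamma\in(0,1)$ and $\kappa<\kappa_*(\gamma)$. Then there are $m$-dimensional spaces $\mathcal H_n\supseteq\mathcal E$, with $P_n\to I$ strongly, on which $\hat B_u$ breaks down.*

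For $\kappa<4$, the condition of Theorem 1 reads
$$\gamma<4\kappa^{-1/2}(1-\kappa^{-1/2}).$$
With $u=1$, this limit on $m/n$ is about $0.19$ at $R^2=0.1$, $0.46$ at $R^2=0.25$ and $0.83$ at $R^2=0.5$. For $\kappa>4$, Assumption 2 is the only restriction.

The bases in Theorem 2 are chosen to be unfavorable. The next theorem shows that breakdown also occurs on the Karhunen–Loève basis, and for the same range $\kappa<4$.

**Theorem 3.** *Suppose Assumptions 1–3 hold. Then $\hat B_u$ is root-$n$ consistent if $\kappa>\kappa_*(\gamma,F)$, and it breaks down if $\kappa<\kappa_*(\gamma,F)$.*

*In particular, suppose Assumption 1 holds and $\lambda_j\sim cj^{-a}$ with $c>0$ and $a>1$. Let $\mathcal H_n$ be spanned by the first $m$ eigenfunctions, where $m/n\to\gamma\in(0,1)$.*

1. *If $\kappa\ge4$, then $\hat B_u$ is root-$n$ consistent for every such $\gamma$.*
2. *If $\kappa<4$, there is $\gamma_*\in(0,1)$, depending only on $(a,\kappa)$, such that $\hat B_u$ is root-$n$ consistent for $\gamma<\gamma_*$ and breaks down for $\gamma>\gamma_*$.*

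In this case the threshold is obtained from Definition 2 with
$$w(s)=1-\gamma\int_0^1\frac{s}{x^a+s}\,dx .$$
For example, let $X$ be Brownian motion, so that $a=2$, and let a scalar response depend only on its first principal component. If $R^2<3/4$, FEPLS breaks down at some ratio $m/n<1$, even with the true eigenfunctions and the true envelope dimension.

### 4.3. Selection of the dimension

In [12] the dimension is selected by BIC, which minimizes $n\log J_k+kr\log n$. With a large basis, a penalty of order $n$ works where this one fails.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold.*

1. *Fix $\bar k\ge u$ and a constant $A$ with $\kappa_*(\gamma)<A<\kappa$. If $\hat u$ minimizes $\log J_k+k\log A$ over $0\le k\le\min(\bar k,m)$, then $P(\hat u=u)\to1$ and $\hat B_{\hat u}$ is root-$n$ consistent.*
2. *If Assumption 3 holds and $\hat u$ is selected by BIC from a range containing $u+1$, then $\hat B_{\hat u}$ breaks down, whatever the value of $\kappa$.*

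When $\gamma<1$ and $\kappa>4$, one may take $A=4$ in the first part.

## 5. Discussion

The root-$n$ rate of [12] extends, in probability, to bases of size proportional to $n$, up to an exact limit. Beyond that limit the usual comparison between the likelihood and PLS is reversed. For a scalar response, PLS with $u$ components is least squares on the span of $S_{XY},SS_{XY},\dots,S^{u-1}S_{XY}$. By (8) below, these vectors are within $O_p(n^{-1/2})$ of a basis of $\mathcal E$. Thus PLS is root-$n$ consistent under Assumptions 1 and 2 for every $\kappa$.

The breakdown results concern the global maximizer of the likelihood, and a local algorithm may return a different point. We have not treated equality in the thresholds, non-Gaussian predictors, or a response basis that grows with $n$.

## Appendix A. Proof

Constants $c,C>0$ do not depend on $n$ or $m$. For $\theta\in(0,\pi/2)$, $\zeta=e^{i\theta}$ and $y\ge0$, define
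$$\psi_\theta(y)=1-\frac{y^2}{|y-\zeta|^2}=-\frac1{\sin\theta}\operatorname{Im}\frac{\zeta^2}{y-\zeta}.\tag{3}$$
We use the elementary bounds $|y-\zeta|\ge(1+y)\sin(\theta/2)$ and $|y-\zeta|\ge y\sin\theta$.

We also use the Marčenko–Pastur theorem [10, 11] in the following form. Let $x_1,\dots,x_q$ be independent $N(0,I_N)$ vectors, let $q/N\to\gamma\in(0,1)$, and let the empirical distribution of nonrandom $t_1,\dots,t_q$ converge weakly to $F$. Then the spectral distribution of $N^{-1}\sum_jt_jx_jx_j^T$ converges weakly in probability to a probability measure $\nu$. For $\operatorname{Im}z>0$, its transform $s(z)=\int(y-z)^{-1}\nu(dy)$ is the unique solution in the upper half-plane of
$$-zs=w(s).\tag{4}$$

### A.1. Proof of Proposition 1

*The set $\mathcal A$.* Counting ranks gives $\nu(\{0\})\ge1-\gamma$, so $|s(iv)|\to\infty$ as $v\downarrow0$. Since $\operatorname{Re}s(iv)\ge0$, dominated convergence in (4) gives $\nu(\{0\})=1-\gamma$. For $t>0$ and $z=\zeta/t$, put
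$$\Psi(\theta,t)=\int\psi_\theta(ty)\,\nu(dy)=-\frac{\operatorname{Im}\{z^2s(z)\}}{\operatorname{Im}z},\qquad \mu(\theta)=\inf_{t>0}\Psi(\theta,t).$$
The function $\Psi$ is strictly increasing in $\theta$, and continuous in $\theta$ uniformly in $t$. It tends to $1$ as $t\to0$ and to $1-\gamma$ as $t\to\infty$. Thus $\mu$ is continuous, and the infimum is attained whenever $\mu(\theta)\le0$.

We have $\mu(\theta)\ge1-\gamma/\sin^2\theta$, which is positive near $\pi/2$. For small $\theta$, some interval $[y_0,(1+\theta)y_0]$ with $y_0>0$ has $\nu$-mass at least $c\theta$. Taking $t=1/y_0$ gives $\mu(\theta)\le1-c/(4\theta)<0$. Hence $\mu$ has a unique zero $\theta_*$, with $\mu<0$ below it and $\mu>0$ above it.

We claim that $\mathcal A=(0,\theta_*]$. If $\mu(\theta)\le0$, then $\Psi(\theta,t)=0$ for some $t$, so $z^2s(z)$ is real. This forces $\arg s(z)=\pi-2\theta$, and (4) gives $\arg w(s(z))=-\theta$.

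Conversely, let $s$ witness that $\theta\in\mathcal A$. The function $w$ takes values in the lower half-plane and tends to $1$ at $0$. We may therefore shrink $|s|$ until $\arg w(s)=-\theta$. Then $z=-w(s)/s$ has argument $\theta$, and $s=s(z)$ by uniqueness. Since $z^2s$ is real, $\mu(\theta)\le0$. Therefore
$$\kappa_*(\gamma,F)=\sec^2\theta_*>1 .$$

*Part 1.* Put $a=1-\gamma$ and $w_\gamma(y)=(1+ay)/(1+y)$, so that $w(s)=\int w_\gamma(\tau s)F(d\tau)$. If $\arg y=\phi\in(0,\pi)$, then $-\arg w_\gamma(y)\in(0,\pi)$ has cotangent
$$\frac{|y|^{-1}+a|y|+(1+a)\cos\phi}{(1-a)\sin\phi}.$$
This is smallest at $|y|=a^{-1/2}$. Consequently
$$0<-\arg w_\gamma(y)\le\omega_\gamma(\phi):=2\arctan\Big(\frac{1-\sqrt a}{1+\sqrt a}\tan\frac\phi2\Big),\tag{5}$$
with equality at that modulus. The function $\omega_\gamma(\phi)$ is continuous on $[0,1]\times(0,\pi)$ and nondecreasing in $\phi$. The identity $\tan\theta\tan(\theta/2)=\sec\theta-1$ shows that
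$$\omega_\gamma(\pi-2\theta)<\theta\iff\sec^2\theta>\kappa_*(\gamma).\tag{6}$$
The sector in (5) is convex, so it also contains $w(s)$ when $\arg s=\phi$. This gives the upper bound. The equality case of (5) gives equality for a point mass.

*Part 2.* The integral $\int(1+\tau s)^{-1}F(d\tau)$ lies in the open lower half-plane, so $-\arg w(s)$ is strictly increasing in $\gamma$. After an increase of $\gamma$, a witness for $\theta_*$ satisfies a strict inequality. By continuity, a slightly larger angle then belongs to $\mathcal A$.

*Part 3.* Fix $\theta<\pi/3$. As $s\to\infty$ with $\arg s=\pi-2\theta$, dominated convergence gives
$$s\int(1+\tau s)^{-1}F(d\tau)\to\int\tau^{-1}F(d\tau).$$
The argument of $\int(1+\tau s)^{-1}F(d\tau)$ therefore tends to $-(\pi-2\theta)<-\theta$. Fixing a large $s$ shows that $\theta\in\mathcal A$ for $\gamma$ near $1$. Since $\sec^2(\pi/3)=4$, part 1 completes the proof. ∎

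### A.2. Proof of Proposition 2

*A criterion for $\rho_n$.* Choose coordinates in which $D_n=\operatorname{diag}(d_1,\dots,d_q)$, and condition on the sample of $(X_1,Y)$. Project the data in $\mathbb R^n$ off the constant vector and the $u$ material columns. This leaves a space of dimension $N=n-1-u$, in which
$$nS_*=W^TW,\qquad nM_*=W^T(I-OO^T)W .$$
Here $W$ has independent columns $\sqrt{d_j}\,x_j$ with $x_j\sim N(0,I_N)$, and $O$ is an orthonormal basis of the $r$ projected response columns. By rotation invariance of $W$, we may take $O$ to have the same span as an independent $N\times r$ standard Gaussian matrix $\Xi$.

Put $K=WW^T$. For positive $a,b$, we have $ab\ge\cos^2\theta$ if and only if $ta+b/t\ge2\cos\theta$ for all $t>0$. Hence $\rho_n\ge\cos^2\theta$ if and only if
$$L_t:=tW^TW+(tW^TW)^{-1}-2\cos\theta\,I\succeq tW^TOO^TW\quad\text{for all }t>0 .$$
Since $L_t$ is positive definite, this inequality is equivalent to $tO^TWL_t^{-1}W^TO\preceq I$. The singular value decomposition gives $tWL_t^{-1}W^T=I-\psi_\theta(tK)$. Thus
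$$\rho_n\ge\cos^2\theta\iff\Xi^T\psi_\theta(tK)\Xi\succeq0\quad\text{for all }t>0.\tag{7}$$

*Concentration at all scales.* For a positive semidefinite matrix $A$, let $\Pi_y(A)$ be its spectral projection on $[0,y]$. Put
$$\ell(y)=\operatorname{tr}\Pi_y(K)\ge N-q=n-1-m,\qquad K_j=K-d_jx_jx_j^T .$$
The matrix $K_j$ is independent of $x_j$, and $|\operatorname{tr}\Pi_y(K_j)-\ell(y)|\le1$ by interlacing.

Each of these matrices has at most $N$ distinct projections $\Pi_y$. Apply the bound $P(|\chi_l^2/l-1|>\delta)\le2e^{-l\delta^2/8}$, valid for $0<\delta<1$, to all of them. Since $(n-m)/\log n\to\infty$, a union bound gives a random $\varepsilon_n=o_p(1)$ such that, for all $y\ge0$ and all $j$,
$$|x_j^T\Pi_y(K_j)x_j-\ell(y)|\le\varepsilon_n\ell(y),\qquad \|\Xi^T\Pi_y(K)\Xi-\ell(y)I\|\le\varepsilon_n\ell(y).$$
The off-diagonal entries in the second bound are handled by polarization.

For a smooth $f$ that vanishes at infinity and has integrable derivative, $f(A)=-\int_0^\infty f'(y)\Pi_y(A)\,dy$. Fix $\theta$. Both $(ty-\zeta)^{-1}$ and $\psi_\theta(ty)$ have derivatives in $y$ bounded by $Ct/(1+ty)^2$. Define
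$$V=\operatorname{tr}(I+tK)^{-1},\qquad T=\operatorname{tr}(tK-\zeta)^{-1},\qquad T_j=x_j^T(tK_j-\zeta)^{-1}x_j .$$
Integration gives, simultaneously for all $t$ and $j$,
$$|T_j-T|\le C\varepsilon_nV,\qquad \|\Xi^T\psi_\theta(tK)\Xi-\operatorname{tr}\psi_\theta(tK)\,I\|\le C\varepsilon_nV.\tag{7a}$$
Each number $(y-\zeta)^{-1}$ has argument in $(0,\pi-\theta]$ and modulus at least $(1+y)^{-1}$. Hence $T$ and all $T_j$ lie in this sector, and $|T|\ge V\sin(\theta/2)$. It follows that $\sup_{t,j}|\arg T_j-\arg T|=o_p(1)$.

*Part 1.* Fix $\theta$ with $\sec^2\theta>\kappa_*(\gamma)$, and let $\gamma_n=q/N$. By (6), there is $\delta\in(0,\theta/2)$ such that, for large $n$,
$$\omega_{\gamma_n}(\pi-2\theta+2\delta)<\theta-\delta .$$
With $y_j=td_jT_j$, the Sherman–Morrison formula gives $N+\zeta T=\sum_jy_j/(1+y_j)$. Equivalently,
$$-\zeta T=\gamma_n^{-1}\sum_{j=1}^qw_{\gamma_n}(y_j).$$

Work on the event $\sup_{t,j}|\arg T_j-\arg T|\le\delta$, and suppose that $\arg T\le\pi-2\theta+\delta$ for some $t$. By (5), every summand has argument in $(-\theta+\delta,0)$, and so does the sum. But
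$$\arg(-\zeta T)=\theta+\arg T-\pi\le-\theta+\delta,$$
which is a contradiction.

Thus $2\theta+\arg T\in(\pi+\delta,\pi+\theta]$ for every $t$. By (3),
$$\operatorname{tr}\psi_\theta(tK)\ge|T|\sin\delta\ge cV .$$
Now (7a) and (7) give $P(\rho_n\ge\cos^2\theta)\to1$.

*Part 2.* The spectral distribution of $\tilde K=K/(N\tau_n)$ converges to $\nu$, and its atom at zero converges to $\nu(\{0\})$. Its restriction to $(0,\infty)$ therefore converges weakly on the logarithmic scale. The functions $v\mapsto\psi_\theta(te^v)$ are bounded and Lipschitz, uniformly in $t$. Together with (7a) and $V\le N$, this gives
$$\sup_{t>0}\|N^{-1}\Xi^T\psi_\theta(t\tilde K)\Xi-\Psi(\theta,t)I\|=o_p(1).$$
By (7), $P(\rho_n\ge\cos^2\theta)$ tends to one for $\theta>\theta_*$ and to zero for $\theta<\theta_*$. ∎

### A.3. Result 1 and its proof

The following inequalities reduce an exchange of several components to an exchange of one.

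**Result 1.**

1. *If positive definite $k\times k$ matrices $P,Q$ satisfy $(x^TPx)(x^TQx)\ge\rho>0$ for all unit $x$, then $|P||Q|\ge\rho^k$.*
2. *Let $0\prec\Omega\preceq\Delta$ be any $u\times u$ matrices. Define $\kappa\ge1$ as in Definition 1 and put $\Lambda=|\Omega|/|\Delta|$. For any $D\succ0$ and any $G$ with $j$ columns,*
$$J\big(G;\operatorname{diag}(\Omega,D),\operatorname{diag}(\Delta,D)\big)\ge\Lambda\kappa^{(u-j)_+}.$$
*For $j=u$ and $j=u-1$, equality is attained by a matrix supported on the first $u$ coordinates.*

*Proof.* For part 1, let $p_1\ge\dots\ge p_k$ be the eigenvalues of $P$. On the span of the last $k-i+1$ eigenvectors, $x^TQx\ge\rho\|x\|^2/p_i$. By the Courant–Fischer theorem, the $(k-i+1)$th largest eigenvalue of $Q$ is at least $\rho/p_i$. Multiply over $i$.

For part 2, we use induction on the size of $D$. If $D$ is absent, take $G$ semiorthogonal and complete it to an orthogonal matrix $(G,G_0)$. The identity $|G^TAG|=|A||G_0^TA^{-1}G_0|$ gives
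$$J=\Lambda\,|G_0^T\Delta G_0|\,|G_0^T\Omega^{-1}G_0| .$$
Part 1 yields the bound, and the equality cases follow from this formula.

Otherwise, let $e$ be a unit eigenvector in the block $D$, with eigenvalue $d$. If the span of $G$ is orthogonal to $e$, the induction hypothesis applies. If it contains $e$, deleting that direction leaves $J$ unchanged, and the hypothesis applies with $j-1$ columns.

In the remaining case, the span has an orthonormal basis $(G',\sqrt{1-\sigma}\,x+\sqrt\sigma\,e)$, where $(G',x)$ is semiorthogonal and orthogonal to $e$. Taking Schur complements gives
$$J(G)=J(G')\{(1-\sigma)a+\sigma d\}\{(1-\sigma)b+\sigma/d\},$$
with $a,b>0$ independent of $\sigma$. This is log-concave in $\sigma\in[0,1]$. It is therefore at least the smaller of $J((G',x))$ and $J(G')$, and the induction hypothesis bounds both. ∎

### A.4. Result 2 and its proof

*Reduction to $\mathcal E\subseteq\mathcal H_n$.* Put $\delta_n=\|(I-P_n)P_{\mathcal E}\|$ and $\Phi_n=P_n\Phi(\Phi^*P_n\Phi)^{-1/2}$. Then $\|\Phi_n-\Phi\|=O(\delta_n)$, and the observed coordinates can be taken to be $(\Phi_n^*X,X_0)$. We may assume that $EX=0$, since all sample moments are centered.

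Given $(I-P_{\mathcal E})X$, which determines $X_0$, the vector $(X_1,Y)$ has a fixed nonsingular Gaussian law. The conditional law of $(\Phi_n^*X,Y)$ differs from it by $O(\delta_n)$ in covariance and by $O(\delta_n\|(I-P_{\mathcal E})X\|)$ in mean. The Kullback–Leibler divergence between the two coordinate samples is thus $O(n\delta_n^2)=o(1)$. They can be coupled to agree with probability tending to one.

For a given coordinate estimate, replacing $\Phi_n$ by $\Phi$ changes the two error norms in Definition 3 by at most a factor $1+O(\delta_n)$ and an additive $O(\delta_n)$. It therefore suffices to prove the remaining statements when $\mathcal E\subseteq\mathcal H_n$, which we assume from now on.

*Moment bounds.* Partition matrices according to $(X_1,X_0)$. Put
$$\Sigma_n=\operatorname{diag}(\Delta,D_n),\quad M_n^\circ=\operatorname{diag}(\Omega,D_n),\quad Z=S_{X\epsilon},\quad \Lambda=\frac{|\Omega|}{|\Delta|}=\frac{|\Sigma_\epsilon|}{|\Sigma_Y|}.$$
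Since $E\|X\|^4<\infty$,
$$\|S-\Sigma_n\|+\|M-M_n^\circ\|+\|Z\|+\|S_\epsilon-\Sigma_\epsilon\|+\|S_Y-\Sigma_Y\|=O_p(n^{-1/2}).\tag{8}$$
We have $(S^{-1})_{00}=S_*^{-1}$ and $M_*=M_{00}-M_{01}M_{11}^{-1}M_{10}$. Moreover,
$$\|S_{00}-M_*\|=O_p(n^{-1}),\qquad \|(S^{-1})_{11}\|=O_p\{n/(n-m)\}.\tag{9}$$
The first bound holds because $S_{0Y}$ and $M_{01}$ are $O_p(n^{-1/2})$. The second holds because $n\{(S^{-1})_{11}\}^{-1}$ is Wishart with scale $\Delta$ and $n-1-q$ degrees of freedom.

Call a sequence of samples *regular* if (8) and (9) hold with a fixed constant. A large constant makes the corresponding events have probability arbitrarily close to one for large $n$. Conclusions proved along every regular sequence and subsequence therefore hold in probability.

**Result 2.** *Along a regular sequence, the following hold.*

1. *$J_u\le\Lambda\min(1,\kappa\rho_n)+o(1)$ and $J_{u+1}\le\Lambda\rho_n+o(1)$.*
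2. *Suppose $\rho_n\ge\rho>0$. Let $G$ be semiorthogonal with a fixed number $k$ of columns. If $j$ eigenvalues of $G^TMG$ stay away from zero and the others tend to zero, then*
$$\liminf J(G)\ge\Lambda\kappa^{(u-j)_+}\rho^{k-j}.$$

*Proof of part 1.* We use a semicolon for vertical stacking. For a fixed semiorthogonal $u\times j$ matrix $A$, let $G_A=(A;\,S_{01}S_{11}^{-1}A)$. Then
$$G_A^TS^{-1}G_A=A^TS_{11}^{-1}A,\qquad \|G_A-(A;0)\|\to0 .$$
Hence $J(G_A)\to J(A;\Omega,\Delta)$. By Result 1, this limit is $\Lambda$ for $j=u$, and it is $\Lambda\kappa$ for a suitable $A$ with $j=u-1$.

Let $x$ attain (2), and put $g=(-M_{11}^{-1}M_{10}x;\,x)$. Its first block is $O(n^{-1/2})$, and $g^TMg=x^TM_*x=O(1)$. The triangle inequality and (9) give
$$(g^TS^{-1}g)^{1/2}\le(x^TS_*^{-1}x)^{1/2}+o(1).$$
Thus $(g^TMg)(g^TS^{-1}g)\le\rho_n+o(1)$. The Gram matrix of $(G_A,g)$ tends to the identity. Fischer's determinant inequality now gives $J((G_A,g))\le J(G_A)\rho_n+o(1)$, and the claims follow.

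*Proof of part 2.* Rotate the columns so that $G^TMG$ is diagonal. Write $G=(G_a,G_b)$, where $G_b$ corresponds to the vanishing eigenvalues. Then
$$J(G)=J(G_b)\,|G_a^TMG_a|\,|Q_{a|b}|,$$
where $Q_{a|b}$ is the Schur complement of the $b$ block in $G^TS^{-1}G$.

First take a unit vector $g=(g_1;g_0)$ in the span of $G_b$, and put $p=g^TMg$. Completing the square in $g_1$ gives
$$g_0^TM_*g_0\le p,\qquad \|g_1\|\le C(\sqrt p+n^{-1/2}).$$
In particular $\|g_0\|\to1$, uniformly in $g$. If $p\le n^{-1/2}$, the triangle inequality and (9) yield
$$(p\,g^TS^{-1}g)^{1/2}\ge\sqrt\rho\,\|g_0\|^2-C(n-m)^{-1/2}.$$
If $p>n^{-1/2}$, the Cauchy–Schwarz inequality and (9) yield
$$p\,g^TS^{-1}g\ge\frac{p\|g_0\|^4}{g_0^TS_{00}g_0}\ge\frac{p\|g_0\|^4}{p+C/n}=1-o(1).$$
Since $\rho\le1$, Result 1(1) gives $J(G_b)\ge\rho^{k-j}-o(1)$.

Next fix $\delta>0$. For large $n$, $S^{-1}\succeq(\Sigma_n+\delta I)^{-1}$. Since $\Sigma_n\preceq CM_n^\circ$ and $G_b^TM_n^\circ G_b\to0$, we have $\Sigma_nG_b\to0$. Hence $(\Sigma_n+\delta I)^{-1}G_b=G_b/\delta+o(1)$. Monotonicity of Schur complements gives
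$$Q_{a|b}\succeq(1-o(1))\,G_a^T(\Sigma_n+\delta I)^{-1}G_a .$$
Also $G_a^TMG_a\succeq cI$ with $c$ independent of $\delta$, so for large $n$,
$$G_a^T(M_n^\circ+\delta I)G_a\preceq(1+2\delta/c)\,G_a^TMG_a .$$
Apply Result 1(2) to $\Omega+\delta I$, $\Delta+\delta I$ and $D_n+\delta I$. Its constants do not depend on $D_n$ and are continuous in $\delta$. Letting $n\to\infty$ and then $\delta\downarrow0$ gives
$$\liminf|G_a^TMG_a|\,|Q_{a|b}|\ge\Lambda\kappa^{(u-j)_+}.\qquad∎$$

### A.5. Proof of Proposition 3

Let $G$ be semiorthogonal with completion $G_0$. Let $\hat B$ be the least squares coefficient on the span of $G$, and put $\Theta=\hat B-B$. Standard determinant identities give
$$J(G)=\frac{|S_{Y|G}|}{|S_Y|}\prod_i(1-c_i^2)^{-1},\qquad S_{Y|G}=S_\epsilon-\Theta Z-Z^T\Theta^T+\Theta S\Theta^T.\tag{10}$$
Here $S_{Y|G}$ is the residual covariance matrix, and the $c_i$ are the sample canonical correlations between the coordinates along $G$ and along $G_0$.

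*Part 1: consistency.* Work along a regular sequence with $\rho_n\ge\rho$, and let $\hat G$ be a semiorthogonal minimizer with $u$ columns. Suppose that along a subsequence the eigenvalues of $\hat G^TM\hat G$ converge and only $j<u$ of the limits are positive. Result 2(2) then gives
$$\liminf J_u\ge\Lambda(\kappa\rho)^{u-j}>\Lambda,$$
contrary to Result 2(1). Hence $\hat G^TS\hat G\succeq\hat G^TM\hat G\succeq cI$, and $\hat B_u$ is bounded.

It follows that $\Theta Z\to0$. Since $J_u\le\Lambda+o(1)$, equation (10) forces $\Theta S\Theta^T\to0$ and $\max_ic_i\to0$. With $\hat Q=I-\hat G\hat G^T$, we obtain
$$\hat Q\Sigma_n\hat G\to0,\qquad \hat Q\Sigma_nB^T=\hat QS\hat B_u^T+o(1)\to0 .$$
By induction, $\hat Q\Sigma_n^lB^T\to0$ for $1\le l\le u$. The columns of the matrices $\Sigma_n^lB^T$ are fixed vectors that span $\mathcal E$. Thus $\hat G$ has the same span as $G=(I;\Gamma)$ for some $\Gamma\to0$.

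*Part 1: the rate.* The stationarity equation for (1) is
$$MG(G^TMG)^{-1}+S^{-1}G(G^TS^{-1}G)^{-1}-2G(G^TG)^{-1}=0 .$$
Multiplying on the left by $(-\Gamma,I)S$ removes the term that contains $S^{-1}$:
$$(-\Gamma,I)\,S\,\{MG(G^TMG)^{-1}-2G(G^TG)^{-1}\}=0 .$$
Only well-conditioned $u\times u$ matrices are now inverted. Expanding at $(\Gamma,S,M)=(0,\Sigma_n,M_n^\circ)$ and using (8) gives
$$\|\Gamma\Delta-2D_n\Gamma+D_n^2\Gamma\Omega^{-1}\|_F\le C(\|\Gamma\|_F^2+n^{-1/2}).$$
The constant is independent of $m$, since all factors have bounded operator norm and the expression has $u$ columns.

On the left, the row of $\Gamma$ that corresponds to an eigenvalue $d$ of $D_n$ is multiplied by
$$\Delta-2dI+d^2\Omega^{-1}=(\Delta-dI)\Delta^{-1}(\Delta-dI)+d^2\eta^T\Sigma_\epsilon^{-1}\eta .$$
A null vector of this matrix would be an eigenvector of $\Delta$ in $\ker\eta$, and there is none. By compactness, the matrix is uniformly positive definite for $0\le d\le\lambda_1$. Hence $\|\Gamma\|_F=O(n^{-1/2})$, and (8) gives
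$$\hat B_u=S_{YX}G(G^TSG)^{-1}G^T=B+O(n^{-1/2}).$$

*Part 2.* By Result 2(1), it suffices to prove the following statement, in which $G$ may have any random number of columns:

(∗) *If $0<\gamma<1$ and $P\{J(G)\le(1-\delta)\Lambda\}\to1$ for some $\delta>0$, then least squares on the span of $G$ breaks down.*

By (10), $|S_{Y|G}|\le(1-\delta/2)|\Sigma_\epsilon|$ with probability tending to one. Since $S_{Y|G}\succeq S_\epsilon-2\|\Theta Z\|I$, there is $c>0$ with $P(\|\Theta Z\|\ge c)\to1$.

Given the errors, $\Sigma_n^{-1/2}Z$ has independent $N(0,S_\epsilon/n)$ rows. Its squared Frobenius norm thus tends to $\gamma\operatorname{tr}\Sigma_\epsilon$ in probability. The inequality
$$\|\Theta Z\|\le\|\Theta\Sigma_n^{1/2}\|\,\|\Sigma_n^{-1/2}Z\|$$
now gives the lower bound on the prediction error.

For the estimation error, recall that the smallest singular value of an $N\times m$ standard Gaussian matrix, $N\ge m$, is at least $\sqrt N-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$ [4, Theorem II.13]. Since $\gamma<1$, we have $S\succeq c\Sigma_n$ with probability tending to one. Together with $\hat BS\hat B^T\preceq S_Y$, this gives $\|\Theta\Sigma_n^{1/2}\|=O_p(1)$.

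Write $Z=Z'+Z''$, where $Z'$ is the projection onto the leading $l=\lfloor\sqrt n\rfloor$ eigenvectors of $\Sigma_n$. The ordered eigenvalues of $\Sigma_n$ are at most those of $\Sigma$, so
$$E\|\Sigma_n^{-1/2}Z'\|_F^2\le\frac{Cl}n\to0,\qquad E\|Z''\|_F^2\le\frac Cn\sum_{j>l}\lambda_j=o(n^{-1}).$$
Therefore $\|\Theta Z\|\le o_p(1)+\|\Theta\|\,o_p(n^{-1/2})$. It follows that $n^{-1/2}\|\Theta\|\to\infty$ in probability. ∎

### A.6. Proof of Theorem 1

Choose $\rho$ with $1/\kappa<\rho<1/\kappa_*(\gamma)$, and apply Propositions 2(1) and 3(1). ∎

### A.7. Proof of Theorem 2

Let $e_1,e_2,\dots$ be an orthonormal eigenbasis of $\Sigma$ on $\mathcal E^\perp$, with eigenvalues $\mu_1\ge\mu_2\ge\dots>0$. Put $q=m-u$ and $l=\lfloor\sqrt q\rfloor$. For $l<i\le q$ we have $\mu_i\ge\mu_q\ge\mu_{q+i}$. There is therefore a unit vector $b_i\in\operatorname{span}(e_i,e_{q+i})$ with $\langle b_i,\Sigma b_i\rangle=\mu_q$. Take
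$$\mathcal H_n=\mathcal E\oplus\operatorname{span}(e_1,\dots,e_l,b_{l+1},\dots,b_q).$$
Then $P_n\to I$ strongly, and $D_n=\operatorname{diag}(\mu_1,\dots,\mu_l,\mu_q,\dots,\mu_q)$. Assumptions 2 and 3 hold, with $\tau_n=\mu_q$ and $F$ the point mass at $1$.

By Propositions 1(1) and 2(2), $\rho_n\to1/\kappa_*(\gamma)<1/\kappa$ in probability. Proposition 3(2) applies. ∎

### A.8. Proof of Theorem 3

The first assertion follows from Propositions 2(2) and 3.

For the Karhunen–Loève basis, $\mathcal E\subseteq\mathcal H_n$ for large $n$, because $\mathcal E$ lies in a finite sum of finite-dimensional eigenspaces. The eigenvalues of $D_n$ are $\lambda_1,\dots,\lambda_m$ with $u$ of them removed. Assumption 3 holds with $\tau_n=\lambda_m$ and $F$ the law of $U^{-a}$, where $U$ is uniform on $(0,1)$. This law satisfies $\int\tau^{-1}F(d\tau)<\infty$.

By Proposition 1, $\kappa_*(\gamma,F)$ is strictly increasing, stays below $4$, and has limits $1$ and $4$ at the ends of $(0,1)$. This proves part 1. Part 2 follows with $\gamma_*=\sup\{\gamma:\kappa_*(\gamma,F)<\kappa\}$. ∎

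### A.9. Proof of Theorem 4

For part 1, choose $\rho$ with $1/A<\rho<1/\kappa_*(\gamma)$, so that $\kappa\rho>1$. By Proposition 2(1), we may work along a regular sequence with $\rho_n\ge\rho$. Apply Result 2(2) to subsequences of minimizers, and minimize its bound over $j$. This gives
$$\liminf J_k\ge\Lambda\kappa^{u-k}\quad(k<u),\qquad \liminf J_k\ge\Lambda\rho^{k-u}\quad(k>u).$$
In both cases $\liminf A^kJ_k>A^u\Lambda$. On the other hand, $\limsup A^uJ_u\le A^u\Lambda$ by Result 2(1). Hence $P(\hat u=u)\to1$, and Theorem 1 gives the rate.

For part 2, compare the BIC values at $\hat u$ and $u+1$. By Result 2(1) and Proposition 2(2),
$$J_{\hat u}\le n^{(u+1)r/n}J_{u+1}\le\frac{\Lambda}{\kappa_*(\gamma,F)}+o_p(1).$$
Since $\kappa_*(\gamma,F)>1$, statement (∗) applies. ∎
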